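# On the Horizon Exponent of Sampling-Based Reachability: Spectrum, Smoothness, and Conservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a reachable set to Hausdorff accuracy $r$ from trajectory endpoints can take $(e^{LT}/r)^n$ samples. The known hard instances expand every direction at the same rate, which a conservative system cannot do. We ask how much a direction costs when it expands more slowly, or contracts. Suppose that $k$-dimensional volumes grow at rate at most $\lambda_1+\dots+\lambda_k$ and that the Jacobian of the vector field is $\alpha$-Hölder. We determine the minimax sample complexity up to logarithmic factors, jointly in $r$ and $T$. Its exponential growth rate in $T$ is
$$\sum_{i=1}^n\max\Big\{\lambda_i,\ \frac{\lambda_1}{1+\alpha}\Big\}.$$
In particular, under a Lipschitz bound alone, Hamiltonian structure does not improve the rate $(e^{LT}/r)^n$. If the Jacobian is also Lipschitz, the Hamiltonian rate becomes $r^{-n}+(e^{LT}/r)^{3n/4}$, and further smoothness does not lower it. The endpoint cloud attains all these rates.

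## 1 Introduction

Sampling-based reachability estimates the set of possible future states from finitely many simulations. Liu, Tabbara, Sibai and Mallada [1] showed that, for $L$-Lipschitz dynamics in $\mathbb R^n$, Hausdorff accuracy $r$ at time $T$ costs $(e^{LT}/r)^n$ endpoints, up to logarithms. Their sequel [2] replaces $L$ by a one-sided Lipschitz constant. Both lower bounds use isotropic dilations.

A dilation has only one expansion rate, so it cannot reveal which feature of a flow causes the cost. One candidate is the fastest stretching rate, counted $n$ times. Another, proposed heuristically for small $r$ in [1, Remark 2], is the growth rate of volume. The two differ sharply for Hamiltonian systems, which [1] suggests may be cheaper to sample. We show that neither is correct in general.

**Contributions.** We constrain all $n$ expansion rates of the dynamics, together with the smoothness of the Jacobian.

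1. **Local mass.** We bound the probability of every endpoint neighborhood from below by a Gramian computed along one trajectory. The bound holds up to the boundary and needs no hyperbolicity.
2. **Sample complexity.** For a Hölder Jacobian, the resulting upper bound is exponentially smaller than those of [1, 2] whenever $\lambda_1>0$ and the rates are not all equal.
3. **Optimality.** We prove a matching minimax lower bound, using autonomous fields that are divergence-free or Hamiltonian whenever the rates have that form. The horizon exponent is attained even when the initial set is a known ball.
4. **Conservation and dissipation.** Hamiltonian structure removes between none and a quarter of the horizon exponent, depending on smoothness. No amount of contraction in the other directions brings the exponent below $(n+1)\lambda_1/2$.

**Closely related work.** We use the observation model, the geometric assumption, and the covering and testing reductions of [1]. On our family, the best previous upper bound that we know is $\tilde{\mathcal O}((e^{\lambda_1T}/r)^n)$ [2]. The dilation that matches it lies outside the family. Lew et al. [3, 4] give Hausdorff guarantees for the convex hull of an image set, exploiting smoothness in [4]. Our target is the set itself. Appendix A discusses the origins of our tools.

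**Notation.** Norms are Euclidean or operator norms, $|A|$ is Lebesgue measure, $\mathcal B_r(x)$ is the closed ball, and $\omega_n=|\mathcal B_1(0)|$. We write $d_H$ for Hausdorff distance. The reach of a closed set is the supremum of those $t$ for which every point at distance less than $t$ has a unique nearest point in the set. For a matrix $A$, $\mu_k(A)$ is the sum of the $k$ largest eigenvalues of $(A+A^\top)/2$. Positive constants $c,C,K,T_0$ depend only on the parameters of the family below, never on $r,T,\delta$. The values of $c$ and $C$ may change between lines.

## 2 Problem Formulation

Let $\varphi$ be the flow of $\dot x=F(x)$ on $\mathbb R^n$, $n\ge2$. Let $S_T=\varphi(T,S_0)$, and let $P_T$ be the image of a sampling law $P_0$ under $\varphi(T,\cdot)$. A measurable estimator $\widehat S_N$ receives $N$ i.i.d. endpoints from $P_T$, and should satisfy
$$P_T^N\big(d_H(\widehat S_N,S_T)\le r\big)\ge1-\delta.\tag{1}$$

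The saddle $\dot x=x,\ \dot y=-y$, with uniform samples from the unit disk, shows why volume growth can mislead. The endpoint density never decreases. Yet an endpoint within $r$ of the tip $(e^T,0)$ must start in a cap of depth $re^{-T}$, whose area is of order $(re^{-T})^{3/2}$. The contracting direction costs half as much as the expanding one. To study this effect for nonlinear flows and arbitrary estimators, we refine the family of [1].

**Definition 1 (Problem family).** Fix $r_0>0$, $R\ge4r_0$, $\rho\in(0,1]$, $M>0$ and $\alpha\in[0,1]$. Fix rates $L\ge\lambda_1\ge\dots\ge\lambda_n\ge-L$ with $\lambda_1>0$ and $\lambda_1>\lambda_n$. The family $\mathcal G_{\lambda,\alpha}$ consists of the triples $(S_0,F,P_0)$ such that:

1. $S_0$ is bounded and open, $|S_0|=\omega_nR^n$, and $\operatorname{reach}(S_0^c)\ge r_0$;
2. $P_0$ has support $\overline{S_0}$ and a density that is at least $\rho/|S_0|$ a.e. on $S_0$;
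3. $F$ is $C^1$ and $L$-Lipschitz, and $\mu_k(DF(x))\le\lambda_1+\dots+\lambda_k$ for all $x$ and $k$;
4. if $\alpha>0$, then $\|DF(x)-DF(y)\|\le M\|x-y\|^\alpha$ for all $x,y$.

We call $F$ *admissible* if it satisfies items 3 and 4. The bound on $\mu_k$ is the standard criterion for controlling the growth of $k$-volumes [5]. For $k=n$ it bounds the divergence. For $k=1$ it gives
$$\langle F(x)-F(y),x-y\rangle\le\lambda_1\|x-y\|^2,\tag{2}$$
so $\varphi(T,\cdot)$ is $e^{\lambda_1T}$-Lipschitz. The excluded case $\lambda_1=\lambda_n$ is covered by [1, 2].

Let $N^\star(r,T,\delta)$ be the least $N$ for which some estimator achieves (1) throughout the family. Put $p=1+\alpha$ and $h=re^{-\lambda_1T}$, and define
$$\Psi=\prod_{i=1}^n\max\Big\{\frac{e^{\lambda_iT}}r,\ \Big(\frac{e^{\lambda_1T}}r\Big)^{1/p}\Big\},\qquad \chi=\sum_{i=1}^n\max\Big\{\lambda_i,\frac{\lambda_1}p\Big\}.$$
For $r\le1$ we have $\Psi\ge e^{\lambda_1T}$, so powers of $T$ are logarithmic factors in $\Psi$.

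## 3 Reachable Set Approximation under Spectral Constraints

We first bound the mass of endpoint neighborhoods. We then convert this bound into a sample size, and show that no estimator does substantially better.

### 3.1 Local Probability Bounds under Anisotropic Distortion

The argument of [1] places a ball of radius $h$ inside the preimage of an endpoint neighborhood. We use a much larger ellipsoid. The three terms defining it control the linearized endpoint, the curvature of $\partial S_0$, and the accumulated linearization error.

**Proposition 1 (Gramian bound on endpoint mass).** *Consider an instance in $\mathcal G_{\lambda,\alpha}$ with $\alpha>0$, and suppose $h\le r_0$. Fix $x\in\overline{S_0}$ and put $A_t=D_x\varphi(t,x)$. For a continuous $m:[0,T]\to(0,\infty)$ with $\int_0^Tm\le1$, define*
$$W=\frac{16}{r^2}A_T^\top A_T+\frac{16}{r_0h}I+\Big(\frac{2M}h\Big)^{2/p}\int_0^Tm(t)^{1-2/p}e^{-2\lambda_1t/p}A_t^\top A_t\,dt.$$
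*Then*
$$P_T\big(\mathcal B_r(\varphi(T,x))\big)\ge\frac{\rho}{2R^n\sqrt{\det W}}.$$

*Proof.* See Appendix B.1. ∎

The expanding directions may rotate or exchange roles along a trajectory. Nevertheless, $\det W$ never exceeds its value for $\dot x=\operatorname{diag}(\lambda)x$ (Lemma 1), which yields a uniform bound. Set $\Psi_+=\Psi$, except in the *resonant* case where $\alpha>0$ and some $\lambda_i$ equals $\lambda_1/p$. In that case set $\Psi_+=(1+T)^n\Psi$.

**Corollary 1 (Uniform endpoint mass).** *For every instance in $\mathcal G_{\lambda,\alpha}$, $T>0$, $0<r\le\min\{1,r_0\}$ and $y\in\overline{S_T}$, we have $P_T(\mathcal B_r(y))\ge c/\Psi_+$.*

*Proof.* See Appendix B.2. ∎

### 3.2 Sample Complexity Bounds

**Theorem 1 (Sampling upper bound).** *Let $T>0$, $0<r\le\min\{1,r_0\}$ and $\delta\in(0,1)$. If*
$$N\ge C\,\Psi_+\log\frac{C\Psi_+}\delta,$$
*then the endpoint cloud $\widehat S_N=\{Y_1,\dots,Y_N\}$ satisfies (1) on every instance in $\mathcal G_{\lambda,\alpha}$.*

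*Proof.* See Appendix B.2. ∎

For the lower bound, we perturb a linear field so that a small amount of mass enters a thin gap in the initial set. The flow then widens the gap and isolates that mass.

**Theorem 2 (Minimax lower bound).** *Let $T\ge T_0$, $0<r\le1$ and $\delta\in(0,\frac12)$. Put $\Psi_-=\Psi$ if $\alpha>0$, and $\Psi_-=\Psi/T^{n-1}$ if $\alpha=0$. There are two instances in $\mathcal G_{\lambda,\alpha}$ such that, whenever*
$$N<c\,\Psi_-\log\frac1{2\delta},$$
*every estimator violates (1) on one of them. Moreover:*

*(a) The instances can share $S_0$ and the uniform law on it, and have $C^\infty$ fields. These fields are divergence-free if $\sum_i\lambda_i=0$. They are Hamiltonian if $n$ is even and $\lambda_{n+1-i}=-\lambda_i$ for all $i$.*

*(b) If $\alpha=1$, the instances can instead share the linear field $F(x)=\operatorname{diag}(\lambda)x$.*

*Proof.* See Appendix B.4. ∎

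Thus $N^\star=\tilde\Theta(\Psi)$. By part (b), smoothness beyond a Lipschitz Jacobian gives no further gain. The next result shows that the horizon exponent does not rely on the thin gap.

**Theorem 3 (Horizon exponent).** *For fixed $0<r\le\min\{1,r_0\}$ and $\delta\in(0,\frac12)$,*
$$\lim_{T\to\infty}\frac1T\log N^\star(r,T,\delta)=\chi.$$
*The limit is unchanged if $S_0$ is a fixed, known ball and $P_0$ is uniform. Under the conditions on $\lambda$ in Theorem 2(a), it is also unchanged if $F$ is further required to be divergence-free or Hamiltonian.*

*Proof.* See Appendix B.5. ∎

**Remark 1 (When volume growth is the right measure).** The prediction $e^{(\lambda_1+\dots+\lambda_n)T}r^{-n}$ from [1, Remark 2] equals $\Psi$ exactly when
$$r^\alpha\le e^{-(\lambda_1-p\lambda_n)T}.$$
If $\lambda_n\ge\lambda_1/p$, this holds for all $r\le1$. Otherwise, at fixed accuracy, the prediction falls short by a factor exponential in $T$.

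## 4 Conservative and Dissipative Dynamics

For an $L$-Lipschitz divergence-free field, the eigenvalues of the symmetrized Jacobian lie in $[-L,L]$ and sum to zero. Hence $\mu_k(DF)\le L\min\{k,n-k\}$. This is item 3 of Definition 1 with $\lfloor n/2\rfloor$ rates equal to $L$, as many equal to $-L$, and one zero if $n$ is odd. These rates are not resonant. Substituting them into Theorems 1–3 gives the following.

**Corollary 2 (Conservative systems).** *For $L$-Lipschitz divergence-free $C^1$ fields satisfying item 4, the horizon exponent is*
$$L\Big(\lfloor n/2\rfloor+\frac{\lceil n/2\rceil}{1+\alpha}\Big).$$
*For even $n$, $T\ge T_0$ and $r\le\min\{1,r_0\}$, both this class and its Hamiltonian subclass have sample complexity*
$$\tilde\Theta\bigg(r^{-n}+\Big(\frac{e^{LT}}r\Big)^{\frac n2\cdot\frac{2+\alpha}{1+\alpha}}\bigg).$$

For $\alpha=1$, a Hamiltonian system therefore keeps the static rate $r^{-n}$ until $LT=\frac13\log(1/r)$. After that time its worst-case rate is $(e^{LT}/r)^{3n/4}$. Table 1 collects the main cases. Its last row is independent of how strongly the remaining directions contract.

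**Table 1: Horizon exponents.**

| Dynamics | Upper bound of [2] | Exact, $\alpha=0$ | Exact, $\alpha=1$ |
|---|---|---|---|
| General rates | $n\lambda_1$ | $n\lambda_1$ | $\sum_i\max\{\lambda_i,\lambda_1/2\}$ |
| Hamiltonian | $nL$ | $nL$ | $3nL/4$ |
| Divergence-free, $n=3$ | $3L$ | $3L$ | $2L$ |
| $\lambda_2\le\lambda_1/2$ | $n\lambda_1$ | $n\lambda_1$ | $(n+1)\lambda_1/2$ |

## 5 Conclusion and Future Work

In Hausdorff recovery of a reachable set, each direction costs the larger of its own expansion rate and a fraction $1/(1+\alpha)$ of the fastest rate. Conservation and dissipation therefore lower the worst-case horizon exponent only in combination with quantitative smoothness. Natural next cases are Hamiltonians of kinetic-plus-potential form and flows confined to a compact set.

## 6 Limitations

The lower bounds concern i.i.d. endpoints. They do not cover adaptive queries, or estimators that observe each initial state. The hard instances depend on $r$ and $T$ and, as in [1], their trajectories are unbounded. For a ball we match the horizon exponent, but not the joint dependence on $r$ and $T$. We have not optimized logarithmic factors or the dependence of constants on $n$.

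# Appendix

## A Further Related Work

**Boundary estimation.** Bumps of height $h$ and width $h^{1/(1+\alpha)}$ are the classical hard alternatives for estimating $C^{1,\alpha}$ boundaries [6]. The maximum in each factor of $\Psi$ records a competition between that width and the width $re^{-\lambda_iT}$ imposed by the flow.

**Dynamical balls.** The Bowen–Ruelle volume lemma [7] measures sets of nearby orbits under uniform hyperbolicity. Approximation by ellipsoids governed by singular values appears in [8]. Luo and Yang [9] use time-averaged quadratic metrics to cover Bowen balls of $C^{1,\alpha}$ maps. Our problem instead needs a lower bound on mass at every point of a set with boundary. Treating the Taylor remainder as a forcing term is standard in reachability [10].

## B Proofs and Auxiliary Results

### B.1 The Gramian Bound

*Proof of Proposition 1.* Let $\mathcal E=\{v:v^\top Wv\le1\}$, so that $|\mathcal E|=\omega_n/\sqrt{\det W}$. Fix $v\in\mathcal E$. The first two terms of $W$ give $\|A_Tv\|\le r/4$ and $\|v\|^2\le r_0h/16$. Put $g(t)=e^{-\lambda_1t}\|A_tv\|^p$. Hölder's inequality and the third term give
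$$\int_0^Tg\le\Big(\int_0^Tm\Big)^{1-p/2}\Big(\int_0^Tm^{1-2/p}g^{2/p}\Big)^{p/2}\le\frac h{2M}.$$

The curve $\tilde x(t)=\varphi(t,x)+A_tv$ starts at $x+v$. By item 4 of Definition 1, $\|\dot{\tilde x}-F(\tilde x)\|\le M\|A_tv\|^p$. By (2) and Gronwall's inequality,
$$\|\varphi(T,x+v)-\tilde x(T)\|\le Me^{\lambda_1T}\int_0^Tg\le\frac r2.$$
Hence
$$\|\varphi(T,x+v)-\varphi(T,x)\|\le3r/4.\tag{3}$$

We now translate half of $x+\mathcal E$ into $\overline{S_0}$. The reach assumption implies that $|\partial S_0|=0$ and that $x$ lies in a closed ball of radius $r_0$ contained in $\overline{S_0}$ [1, Appendices B.1 and B.4]. Let $\nu$ be the unit vector from $x$ toward its center, chosen arbitrarily if $x$ is the center. Then
$$\{x+u:\|u\|^2\le r_0\langle u,\nu\rangle\}=\mathcal B_{r_0/2}(x+r_0\nu/2)\subseteq\overline{S_0}.$$
For $v\in\mathcal E$ with $\langle v,\nu\rangle\ge0$, set $u=v+h\nu/4$. Since $h\le r_0$,
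$$\|u\|^2\le2\|v\|^2+h^2/8\le r_0h/4\le r_0\langle u,\nu\rangle.$$
Thus $x+u\in\overline{S_0}$. The translation moves the endpoint by at most $e^{\lambda_1T}h/4=r/4$, so (3) gives $\varphi(T,x+u)\in\mathcal B_r(\varphi(T,x))$. These points $x+u$ fill a volume $|\mathcal E|/2$, and the density bound finishes the proof. ∎

### B.2 Sample Complexity Upper Bound

**Lemma 1 (Determinant comparison).** *Under item 3 of Definition 1, every finite positive measure $\eta$ on $[0,T]$ satisfies*
$$\det\int A_t^\top A_t\,d\eta(t)\le\prod_{i=1}^n\int e^{2\lambda_it}\,d\eta(t).$$

*Proof.* We use two standard facts. First, the $k$-th exterior power of a transition matrix solves a linear equation whose coefficient has logarithmic norm $\mu_k(DF)$ [5]. Therefore
$$\|\wedge^k(A_tA_s^{-1})\|\le e^{(\lambda_1+\dots+\lambda_k)(t-s)}\qquad(t\ge s).\tag{4}$$
Second, if the partial sums of one nonincreasing sequence are bounded by those of another, this remains true after applying an increasing convex function to every entry [11, 5.A.2].

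By weak approximation, it suffices to treat a measure with masses $c_j>0$ at times $0=t_0<\dots<t_q$. Put $B_j=A_{t_{j+1}}A_{t_j}^{-1}$ and define, backward in $j$,
$$W_q=c_qI,\qquad W_j=c_jI+B_j^\top W_{j+1}B_j,$$
$$d_{q,i}=c_q,\qquad d_{j,i}=c_j+e^{2\lambda_i(t_{j+1}-t_j)}d_{j+1,i}.$$
Each $d_{j,i}$ is nonincreasing in $i$. We claim that $\|\wedge^kW_j\|$, the product of the $k$ largest eigenvalues of $W_j$, is at most $\prod_{i\le k}d_{j,i}$ for every $k$.

This is clear for $j=q$. If it holds for $j+1$, then (4) gives
$$\|\wedge^k(B_j^\top W_{j+1}B_j)\|\le\prod_{i\le k}e^{2\lambda_i(t_{j+1}-t_j)}d_{j+1,i}.$$
Take logarithms and apply the second fact with $s\mapsto\log(c_j+e^s)$. This proves the claim for $j$. The case $j=0$, $k=n$ is the lemma. ∎

*Proof of Corollary 1.* If $\alpha=0$, then $\Psi=h^{-n}$. The bound follows from (2) and the estimate $|\mathcal B_h(x)\cap\overline{S_0}|\ge\omega_n(h/2)^n$ of [1, Proposition 1].

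Let $\alpha>0$ and $\kappa_i=\lambda_i-\lambda_1/p$. The matrix $W$ has the form in Lemma 1, with atoms at $0$ and $T$. Hence
$$\det W\le\prod_{i=1}^n\Big[\frac{16e^{2\lambda_iT}}{r^2}+\frac{16}{r_0h}+\Big(\frac{2M}h\Big)^{2/p}I_i\Big],\qquad I_i=\int_0^Tm^{1-2/p}e^{2\kappa_it}dt.$$

Without resonance, let $\kappa=\min_i|\kappa_i|>0$ and choose $m(t)=\frac\kappa2e^{-\kappa\min\{t,T-t\}}$. Since $0\le2/p-1\le1$, we have $m^{1-2/p}\le Ce^{\kappa\min\{t,T-t\}}$. Bound the minimum by $t$ when $\kappa_i<0$, and by $T-t$ when $\kappa_i>0$. This gives
$$I_i\le C\max\{1,e^{2\kappa_iT}\}.$$
With resonance, the choice $m=1/(1+T)$ gives the same bound with $C$ replaced by $(1+T)^2$.

Finally, $h\le r\le1$ implies $h^{-1}\le h^{-2/p}$ and $h^{-2/p}e^{2\kappa_iT}=r^{-2/p}e^{2\lambda_iT}\le r^{-2}e^{2\lambda_iT}$. Thus $\sqrt{\det W}\le C\Psi_+$, and Proposition 1 applies. ∎

*Proof of Theorem 1.* Replacing $r$ by $r/4$ multiplies $\Psi_+$ by at most $4^n$. Every $r/4$-ball centered in $\overline{S_T}$ therefore has mass at least $\gamma=c/\Psi_+$.

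Take a maximal subset of $\overline{S_T}$ with pairwise distances greater than $r/2$. Its $r/4$-balls are disjoint, so there are at most $1/\gamma$ of them. With probability at least $1-\gamma^{-1}e^{-N\gamma}\ge1-\delta$, each contains a sample. Every point of $\overline{S_T}$ is then within $3r/4$ of a sample, and all samples lie in $\overline{S_T}$. ∎

### B.3 Structure-Preserving Perturbations

We use Le Cam's two-point method, as in [1].

**Lemma 2 (Testing).** *Suppose two endpoint laws have total variation distance at most $q\le\frac12$, and their supports are more than $2r$ apart in $d_H$. If $N<\frac1{2q}\log\frac1{2\delta}$, every estimator violates (1) under one of them.*

*Proof.* Couple the two samples so that they coincide with probability at least $(1-q)^N\ge e^{-2Nq}>2\delta$. On that event the estimate cannot be within $r$ of both supports. ∎

Define the skew matrix
$$J=\sum_{i\le n/2}\big(e_ie_{n+1-i}^\top-e_{n+1-i}e_i^\top\big).$$
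Every field $J\nabla G$ is divergence-free. For even $n$, these are the Hamiltonian fields with $x_i$ conjugate to $x_{n+1-i}$.

For a matrix $\Lambda$ and a diffeomorphism $\vartheta$, let $\vartheta_*\Lambda$ be the field whose flow is $\vartheta\circ e^{\Lambda t}\circ\vartheta^{-1}$. Write $x=(x_1,x')$ and
$$Q(a,b,w)=\{x:|x_1-a|\le b,\ \|x'\|\le w\}.$$

**Lemma 3 (Local displacement).** *Let $0<4s\le w\le b$, $|a|\le4b$ and $Q=Q(a,b,w)$. There is a smooth volume-preserving diffeomorphism $\theta$, symplectic for even $n$ and equal to the identity outside $Q$, with these properties.*

1. *$\theta(te_1)=(t+s)e_1$ for $|t-a|\le b/4$, and $\theta(x)_1\le x_1+s$ for all $x$.*
2. *Let $\vartheta=\theta^{\pm1}$, and let $\Lambda$ be diagonal with $\|\Lambda\|\le L$. Both $\vartheta(x)-x$ and $(\vartheta_*\Lambda)(x)-\Lambda x$ vanish outside $Q$. Their first derivatives are bounded by $Cs/w$, and their second derivatives by $Cs/w^2$.*

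*Proof.* Fix a smooth nonincreasing function $g$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac34,\infty)$. Put
$$\Delta=\operatorname{diag}(b,w,\dots,w),\qquad z=\Delta^{-1}(x-ae_1),\qquad G(z)=z_n\,g(z_1^2)\,g(\|z'\|^2).$$
Let $\theta$ be the time-$s$ map of the field
$$J\nabla_x[wG(z)]=\zeta(z),\qquad\zeta:=Jw\Delta^{-1}\nabla G.$$
This field is supported in $Q$ and equals $e_1$ where $|z_1|,\|z'\|\le\frac12$. Its first component is $\partial_nG\le1$. This proves everything except item 2.

Since $\|w\Delta^{-1}\|\le1$, we have $\|\zeta\|_{C^3}\le C$. In the $z$ coordinates, the time-$t$ map $\psi_t$ is the time-$t/w$ map of $w\Delta^{-1}\zeta$. Its derivatives of orders one to three are therefore bounded by $C$ for $|t|\le w$. Consequently,
$$\vartheta(x)=x+u(z),\qquad u(z)=\int_0^{\pm s}\zeta(\psi_t(z))\,dt,\qquad\|u\|_{C^3}\le Cs.$$
Because $\Lambda$ commutes with $\Delta$,
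$$(\vartheta_*\Lambda)(\vartheta(x))-\Lambda\vartheta(x)=D\vartheta(x)\Lambda x-\Lambda\vartheta(x)=Du(z)\,\Lambda\Big(z+\frac abe_1\Big)-\Lambda u(z).$$
Call the right side $f(z)$. It is supported in $Q(0,1,1)$, so $\|f\|_{C^2}\le Cs$. We have shown that
$$(\vartheta_*\Lambda)(y)-\Lambda y=f\circ\psi_{\mp s}\big(\Delta^{-1}(y-ae_1)\big).$$
Each derivative in the original coordinates contributes a factor of at most $C/w$, which proves item 2. ∎

The field $\operatorname{diag}(\lambda)x$ meets the spectral constraints with equality, so we must make room to perturb it. Let $\bar\lambda$ be the mean of the $\lambda_i$. For $T\ge1$, set
$$\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_n),\qquad\ell_i=\lambda_i-\frac{\lambda_i-\bar\lambda}T.\tag{5}$$
The $\ell_i$ are nonincreasing, and $e^{\ell_iT}=e^{\bar\lambda-\lambda_i}e^{\lambda_iT}$. The expansion at time $T$ thus changes only by constants.

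**Lemma 4 (Admissibility).** *There is $c>0$ with the following property. Let $\vartheta$ be a composition of at most two maps $\theta^{\pm1}$ from Lemma 3, with disjoint cylinders, each satisfying $s/w\le c/T$ and $s/w^p\le c$. Then $\vartheta_*\Lambda$ is admissible, and it is divergence-free or Hamiltonian under the conditions of Theorem 2(a).*

*Proof.* Since $\lambda_n<\bar\lambda<\lambda_1$, we have $|\bar\lambda|<L$ and $\sum_{i\le k}(\lambda_i-\bar\lambda)>0$ for $k<n$. Hence, for some $c_0>0$,
$$\|\Lambda\|\le L-\frac{c_0}T,\qquad\mu_k(\Lambda)\le\sum_{i\le k}\lambda_i-\frac{c_0}T\quad(k<n).$$
By Lemma 3, the perturbation changes the Jacobian by at most $Cc/T$, and so changes $\mu_k$ by at most $kCc/T$. For small $c$, these margins absorb the change. For $k=n$, volume preservation gives $\operatorname{div}\vartheta_*\Lambda=\operatorname{tr}\Lambda=\sum_i\lambda_i$.

Between points at distance $d$, the Jacobian of each perturbation varies by at most $C\min\{s/w,\,sd/w^2\}\le Csw^{-p}d^\alpha$. This gives item 4 for small $c$.

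Finally, if $n$ is even and $\lambda_{n+1-i}=-\lambda_i$, then $\Lambda x=J\nabla H$ with $H=\sum_{i\le n/2}\ell_ix_ix_{n+1-i}$. Since $\vartheta$ is symplectic, $\vartheta_*\Lambda$ has Hamiltonian $H\circ\vartheta^{-1}$. ∎

### B.4 Sample Complexity Lower Bound

*Proof of Theorem 2.* With $\Lambda$ as in (5), set
$$\varepsilon_i=3re^{-\ell_iT},\qquad s=\varepsilon_1,\qquad w=K\max\{Ts,s^{1/p}\}.$$
Choose $K\ge4$ large enough for Lemma 4, and then choose $T_0$ large. Uniformly in $r\le1$, both $s$ and $w$ tend to zero exponentially in $T$. For $T\ge T_0$ we have $w^2\le K^2s$, and also $w=Ks^{1/p}$ if $\alpha>0$. If $\alpha=0$, then $w=KTs$. In either case,
$$\prod_{i=1}^n\min\{\varepsilon_i,w\}\le C/\Psi_-.\tag{6}$$

**The initial set.** The $\varepsilon_i$ are nondecreasing. Let $k\ge1$ be the number of them that are at most $w$. Put $x_*=4r_0e_1$ and write $x-x_*=(u,v)\in\mathbb R^k\times\mathbb R^{n-k}$. Define a flat box and a 1-Lipschitz map by
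$$Z=\{0\}\times\prod_{i=2}^k[-\varepsilon_i,\varepsilon_i],\qquad\pi(x)=(d(u,Z),v).$$
Let $\tau=5r_0/4$. Let $U\subset\mathbb R^{1+n-k}$ be the open ball of radius $\tau$ centered at $(s+\tau,0)$, and set $S=\pi^{-1}(U)$. For $k=1$, this is a pair of balls separated by a gap of width $2s$. For large $T_0$, we have $S\subset\mathcal B_{3r_0}(x_*)$.

We claim that $\operatorname{reach}(S^c)\ge\tau$. Take $x\in S$ with $d(x,S^c)<\tau$. Write $u=u_Z+d\nu$, where $u_Z$ is the projection of $u$ onto $Z$, $d>0$, and $\|\nu\|=1$. Since $d(\pi(x),U^c)<\tau$, the point $\pi(x)$ has a unique nearest point $(d',v')$ in $U^c$, and $d'\ge s>0$.

The point with coordinates $(u_Z+d'\nu,v')$ lies in $S^c$, at distance $d(\pi(x),U^c)$ from $x$. It is a nearest point because $\pi$ is 1-Lipschitz. Any nearest point $(u'',v'')$ must therefore satisfy
$$v''=v',\qquad d(u'',Z)=d',\qquad\|u''-u\|=|d'-d|.$$
Project onto $Z$ whichever of $u,u''$ is closer to $Z$. Equality in the triangle inequality shows that this is also the projection of the other point, and that both lie on one ray from it. Thus $u''=u_Z+d'\nu$, proving the claim.

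Let $S_0$ be the union of $S$ and an open ball in $\{x_1>8r_0\}$, chosen so that $|S_0|=\omega_nR^n$. The ball has radius at least $2r_0$, since $4^n-3^n\ge2^n$. For a point in either of these two separated pieces, its nearest points in $S_0^c$ lie on the boundary of that piece. Hence $\operatorname{reach}(S_0^c)\ge\tau$. Let $P_0$ be uniform on $S_0$.

**The two fields.** Apply Lemma 3 with $Q=Q(4r_0,r_0,w)$ and displacement $s$. By Lemma 4, the fields
$$F^{(0)}(x)=\Lambda x,\qquad F^{(1)}=(\theta^{-1})_*\Lambda$$
are admissible and have the structure asserted in (a). The set $\theta(\overline{S_0})$ lies in $\{x_1\ge r_0\}$, so its image under $e^{\Lambda T}$ misses $Q$ once $e^{\ell_1T}>5$. The two endpoint maps on $\overline{S_0}$ are therefore $e^{\Lambda T}$ and $e^{\Lambda T}\circ\theta$.

**Separation.** The point $x_*-se_1$ lies in $\overline S$, and $\theta$ maps it to $x_*$. Thus $e^{\Lambda T}x_*$ belongs to the second endpoint support.

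On the other hand, suppose $\|e^{\Lambda T}(x-x_*)\|<3r$. Then $|(x-x_*)_i|<\varepsilon_i$ for all $i$, so $d(u,Z)<s$ and $x_1<5r_0$. This forces $x\notin\overline{S_0}$. The two supports are therefore at Hausdorff distance at least $3r$.

**Overlap.** Since $\theta$ preserves volume and is the identity outside $Q$, the total variation distance between the endpoint laws is
$$\frac{|\theta(S_0)\setminus S_0|}{|S_0|}\le\frac{|Q\setminus S|}{\omega_nR^n}.$$
For $x\in Q$ we have $\|v\|\le w$ and $t:=d(u,Z)-s\le r_0+w\le\tau$. If $t>w^2/\tau$, then
$$(\tau-t)^2+\|v\|^2\le\tau^2-\tau t+w^2<\tau^2,$$
so $x\in S$. Every point of $Q\setminus S$ thus has $d(u,Z)\le s+w^2/\tau\le Cs$, which gives $|u_i|\le C\varepsilon_i$ for $i\le k$. By (6),
$$|Q\setminus S|\le C\varepsilon_1\cdots\varepsilon_k\,w^{n-k}\le C/\Psi_-.$$
For large $T_0$, Lemma 2 now proves the bound and part (a).

**A shared linear field.** For (b), let $\alpha=1$ and construct $S_0$ and $\theta$ as above with $\ell_i=\lambda_i$. Use the field $\operatorname{diag}(\lambda)x$ with the uniform laws on $S_0$ and on $\theta(S_0)$. The separation and overlap estimates are unchanged, so only the reach of $\theta(S_0)^c$ needs checking.

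Federer's theorem [12, Theorem 4.19] gives the following. If $\operatorname{reach}(A)>t$, and $\theta,\theta^{-1},D\theta$ have global Lipschitz constants $c_1,c_2,c_3$, then
$$\operatorname{reach}(\theta(A))\ge\frac1{(c_1/t+c_3)\,c_2^2}.$$
Take $A=S_0^c$ and $t=9r_0/8$. Lemma 3 gives $c_1,c_2\le1+C/K$ and $c_3\le C/K^2$, with $C$ independent of $K$. For large $K$, the reach is at least $r_0$. ∎

### B.5 The Horizon Exponent for a Known Ball

*Proof of Theorem 3.* At fixed $r$, the ratio $\Psi/e^{\chi T}$ is bounded above and below. Theorem 1 therefore shows that the upper limit is at most $\chi$.

For the lower limit, translate so that $S_0$ is the open ball of radius $R$ centered at $-Re_1$. We create a thin protrusion in both instances and move its tip in only one. With $\Lambda$ as in (5), set
$$b=KT,\qquad s=2be^{-\ell_1T},\qquad w=KTs^{1/p}.$$
Apply Lemma 3 twice. Let $\theta$ have cylinder $Q_1=Q(0,w,w)$ and displacement $s$. Let $\sigma$ have cylinder $Q_2=Q(2b,b,b)$ and displacement $3r$. For large $K$ and then large $T$, the cylinders are disjoint and Lemma 4 applies to
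$$F^{(0)}=(\theta^{-1})_*\Lambda,\qquad F^{(1)}=(\theta^{-1}\circ\sigma)_*\Lambda.$$

By Lemma 3, $\theta(\overline{S_0})$ lies in $\{x_1\le s\}$ and contains $\theta(0)=se_1$. In particular, $\sigma^{-1}$ is the identity on it. The endpoint maps on $\overline{S_0}$ are thus
$$\theta^{-1}\circ e^{\Lambda T}\circ\theta\qquad\text{and}\qquad\theta^{-1}\circ\sigma\circ e^{\Lambda T}\circ\theta.$$
The first endpoint support lies in $\{x_1\le2b\}$, while the second contains $(2b+3r)e_1$. Their Hausdorff distance is at least $3r$.

The two maps agree at $x\in S_0$ unless $e^{\Lambda T}\theta(x)\in Q_2$. In that event $\theta(x)_1>0>x_1$, so $\theta(x)\in Q_1$. Since $\theta$ preserves volume and $w\le CT^2e^{-\lambda_1T/p}$, the total variation distance is at most
$$\frac{|Q_1\cap e^{-\Lambda T}Q_2|}{\omega_nR^n}\le C\prod_{i=1}^n\min\{w,\,be^{-\ell_iT}\}\le CT^{2n}e^{-\chi T}.$$
By Lemma 2, any estimator achieving (1) on these two instances needs
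$$N\ge c\,T^{-2n}e^{\chi T}\log\frac1{2\delta}.$$
Both instances use the uniform law on the same ball, and Lemma 4 gives their fields the required structure. ∎
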